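# A single-copy formula for the PPT-assisted quantum capacity of finite-dimensional channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a formula for the quantum capacity of every finite-dimensional channel assisted by completely positive-partial-transpose-preserving (PPT) operations, and for the PPT-distillable entanglement of every finite-dimensional state. The formula contains no regularization and no auxiliary system of unbounded size. It optimizes over functions, which we call gauges, on the operators of one copy of the system. It follows that both quantities are computable to any prescribed accuracy, although we give no bound on the running time. For a qubit channel with at most two Kraus operators, the capacity equals the Shannon capacity of an associated binary channel. In particular, the amplitude damping channel with damping probability $\gamma\in(0,1)$ has PPT-assisted capacity $\log_2\!\big(1+(1-\gamma)\gamma^{\gamma/(1-\gamma)}\big)$. For the qubit depolarizing channel with error probability $p$, the formula becomes an extremal problem for subharmonic functions in the plane, whose value is $1-h_2(p)-o(p)$ as $p\to0$.

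## 1 Introduction

The rate at which a noisy channel can distribute entanglement, with free local operations and classical communication (LOCC), is a basic benchmark for quantum networks. The standard relaxation of LOCC is Rains' class of PPT operations [Rai01]. Kaur and Wilde [KW18] considered protocols that interleave these operations with uses of a channel $\mathcal N$. They bounded the resulting capacity $Q^{\mathrm{PPT},\leftrightarrow}(\mathcal N)$ by an amortized Rains relative entropy. That bound involves memories of unbounded dimension, so they estimated it through approximate teleportation simulation. For their example, a mixture of amplitude damping and depolarizing noise, the upper and lower bounds do not meet.

Later work gave upper bounds that are semidefinite programs [BW18, FF21]. Barber and Pirandola found the PPT-assisted capacities of bosonic thermal channels [BP26a]. Pirandola evaluated the regularized relative entropy bound for amplitude damping [Pir26]. Singh and Wilde reduced the LOCC-assisted capacity of every finite-dimensional channel to the distillable entanglement of its output states [SW26].

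Distillable entanglement, however, is itself a many-copy quantity. Under PPT operations it is defined by semidefinite programs of growing size [Rai01], and Rains' single-copy upper bound is not tight in general [WD17]. The zero-error PPT entanglement *cost* is known to be computable [LMR25]. To our knowledge, neither a general single-copy formula nor computability was known for distillation.

This paper has four parts:

1. We define *gauges*, which are functions on single-copy operators obeying a mean-value inequality and a Cauchy–Schwarz inequality. They determine a quantity $E_G$.

2. We prove that $E_G$ equals the PPT-distillable entanglement of every finite-dimensional state (Theorem 9). The main work is to build a distillation protocol from an arbitrary gauge.

3. Using the simulation theorem of [SW26], we deduce that $Q^{\mathrm{PPT},\leftrightarrow}(\mathcal N)$ is the largest value of $E_G$ at the output of one channel use (Theorem 10). We then show that it is computable (Theorem 11). By contrast, the unassisted quantum capacity is uncomputable [Xia26].

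4. We evaluate the capacity of all qubit channels with at most two Kraus operators, and we determine its low-noise expansion for the qubit depolarizing channel (Section 5).

The construction of protocols rests on Hörmander's $\bar\partial$ estimate [Hör90], used as in approximation on totally real sets [HW68], and on a positivity theorem of Catlin and D'Angelo [CD99]. A commutative, one-variable precursor is the theorem of Bergweiler and Eremenko on polynomials with positive coefficients [BE15]. We pass between polynomials and operators by the symmetric-subspace method of [CKR09]. Appendix A contains two supplementary lemmas.

## 2 Gauge entanglement of states and channels

Let $\mathcal H=\mathcal H_A\otimes\mathcal H_B$ have finite dimension $D\ge2$. Write $\mathcal L$ for the space of all operators on $\mathcal H$, $\mathcal D$ for the set of states, and $Z^\Gamma$ for the partial transpose of $Z$ on $B$. We use the bound $\|Z\|_1\le D\|Z^\Gamma\|_1$ without comment.

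**Definition 1 (Gauge).** A gauge is an upper semicontinuous function $G:\mathcal L\to[0,\infty)$ such that $G(cZ)=|c|G(Z)$ for $c\in\mathbb C$, and

$$
\ln G(Z)\le\frac1{2\pi}\int_0^{2\pi}\ln G(Z+e^{is}Y)\,ds\qquad\text{for all }Z,Y, \tag{2.1}
$$

$$
G(Z)^2\le G(P)\,G(Q)\qquad\text{whenever }\begin{pmatrix}P&Z\\Z^\dagger&Q\end{pmatrix}\ge0. \tag{2.2}
$$

For $R\in\mathbb R$, the gauge is *$R$-admissible* if

$$
G(Z)\le\min\{\|Z\|_1,\;2^{-R}\|Z^\Gamma\|_1\}\qquad\text{for all }Z. \tag{2.3}
$$

Condition (2.1) says that $\ln G$ is plurisubharmonic (psh).

**Definition 2 (Gauge entanglement).** For a state $\rho_{AB}$, set

$$
E_G(\rho)\equiv\sup\{R:\ G(\rho)=1\text{ for some $R$-admissible gauge }G\}.
$$

For a channel $\mathcal N_{A\to B}$ and an input state $\theta_A$, let $\psi^\theta_{A'A}$ be the canonical purification of $\theta$, with $A'\simeq A$. Put $\rho^\theta\equiv\mathcal N_{A\to B}(\psi^\theta_{A'A})$ and

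$$
E_G(\mathcal N)\equiv\sup_\theta E_G(\rho^\theta).
$$

### 2.1 Basic properties of gauges

**Proposition 3.**

(a) The trace norm is a gauge. So is $|\operatorname{Tr}WZ^{\otimes n}|^{1/n}$ for every $W\ge0$. In particular, $|\operatorname{Tr}Z|$ and $|\det Z|^{1/D}$ are gauges.

(b) Gauges are closed under positive multiples, finite maxima, weighted geometric means, and the substitution $Z\mapsto Z^\dagger$. If $\Lambda$ ranges over a compact set of completely positive maps, then $\max_\Lambda G(\Lambda(Z))$ is a gauge. So is $\exp\int\ln G(\Lambda(Z))\,d\mu(\Lambda)$ for any probability measure $\mu$ on that set.

(c) A gauge is monotone on positive operators and satisfies $G(Z)\le\|Z\|_1\max_{\mathcal D}G$. The function $X\mapsto\ln G(XX^\dagger)$ is psh.

**Proof.** Logarithms of norms and of moduli of polynomials are psh. Positivity of the block in (2.2) means that $Z=P^{1/2}CQ^{1/2}$ for a contraction $C$. This gives (2.2) for the trace norm. Block positivity also passes to $(P^{\otimes n},Z^{\otimes n},Q^{\otimes n})$, and applying the positive functional $\operatorname{Tr}W(\cdot)$ gives the second example. The determinant corresponds to the antisymmetric projector.

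Part (b) follows from the usual closure properties of psh functions, because completely positive maps preserve block positivity.

For (c), apply (2.2) with $Z=P\le Q$, and then with $P=|Z^\dagger|$ and $Q=|Z|$. Finally, let $X_s=X+e^{is}Y$. By (2.1) and (2.2),

$$
\ln G(XX^\dagger)\le\mathbb E_s\ln G(X_sX^\dagger)\le\tfrac12\mathbb E_s\ln G(X_sX_s^\dagger)+\tfrac12\ln G(XX^\dagger).\qquad\blacksquare
$$

### 2.2 The largest admissible gauge

The optimal gauge is obtained by repeatedly enforcing (2.1) and (2.2). For (2.1) alone, this is a standard construction of psh envelopes [Edg85]. Let $G_{R,0}$ be the right side of (2.3), and define

$$
G_{R,k+1}(Z)\equiv\min\Big\{\inf_Y e^{\mathbb E_s\ln G_{R,k}(Z+e^{is}Y)},\ \inf_{P,Q}\sqrt{G_{R,k}(P)G_{R,k}(Q)}\Big\}. \tag{2.4}
$$

The second infimum is over $P,Q$ for which the block in (2.2) is positive definite.

**Proposition 4.** The functions $G_{R,k}$ are upper semicontinuous and decrease to the largest $R$-admissible gauge $G_R^*$.

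**Proof.** The choice $Y=0$ shows that the sequence decreases. Homogeneity is preserved. Upper semicontinuity is preserved by Fatou's lemma and because positive definiteness is an open condition.

The limit satisfies (2.1) by monotone convergence, and it satisfies (2.2) for positive definite blocks. Replacing $P,Q$ by $P+\varepsilon I,Q+\varepsilon I$ and using upper semicontinuity gives (2.2) in general. By induction, every $R$-admissible gauge lies below every $G_{R,k}$. ∎

## 3 Gauge entanglement and PPT distillation

### 3.1 Distillation protocols and their performance

A bipartite channel $\mathcal P$ is a *PPT channel* if $Z\mapsto\mathcal P(Z^\Gamma)^\Gamma$ is completely positive. Let $E_D(\rho)$ be the supremum of the rates at which PPT channels convert $\rho^{\otimes n}$ into ebits with fidelity tending to one. Rains [Rai01] showed that the best fidelity with a maximally entangled state of Schmidt rank $M$ is

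$$
f(\rho,M)=\max\{\operatorname{Tr}W\rho:\ 0\le W\le I,\ \|W^\Gamma\|_\infty\le1/M\}. \tag{3.1}
$$

The next lemma follows the approach of Schmitt and Sutter to continuity under LOCC, as used in [SW26].

**Lemma 5.** The function $E_D$ is continuous on $\mathcal D$, and

$$
E_D(\rho)=\sup_{n,M}\frac{(2f(\rho^{\otimes n},M)-1)\log_2M-1}{n}. \tag{3.2}
$$

**Proof.** After isotropic twirling, a state of fidelity $f$ has coherent information at least $(2f-1)\log_2M-1$. Hashing [DW05] gives "$\ge$" in (3.2), and the definition of $E_D$ gives "$\le$". Thus $E_D$ is lower semicontinuous.

Suppose $\tau_j\to\rho$. Pass to a subsequence along which ordered eigenbases of $\tau_j$ converge. There are then unitaries $U_j\to I$ and numbers $\varepsilon_j\to0$ with $\xi_j\equiv\tau_j-(1-\varepsilon_j)U_j\rho U_j^\dagger\ge0$. The channels

$$
\Lambda_j(Z)=(1-\varepsilon_j)U_jZU_j^\dagger+(\operatorname{Tr}Z)\,\xi_j
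$$

tend to the identity and map $\rho$ to $\tau_j$. Pull back a test in (3.1) for $\tau_j^{\otimes n}$ by $\Lambda_j^{\otimes n}$. The result is a test for $\rho^{\otimes n}$ with the same acceptance probability. The norm $\|W^\Gamma\|_\infty$ grows by a factor of at most $\|\Gamma\Lambda_j\Gamma\|_\diamond^n$. Hence

$$
E_D(\rho)\ge E_D(\tau_j)-\log_2\|\Gamma\Lambda_j\Gamma\|_\diamond ,
$$

which proves upper semicontinuity. ∎

### 3.2 Reduction to states of full rank

For $\tau\in\mathcal D$, define the quartic polynomial

$$
\lambda_\tau(Z)\equiv(\operatorname{Tr}Z)^4-\eta\,\big(\operatorname{Tr}[(Z-\tau\operatorname{Tr}Z)^2]\big)^2 .
$$

Fix $\eta>0$ so small that, for every $\tau$, we have $\lambda_\tau(Z)=\operatorname{Tr}WZ^{\otimes4}$ with $W\ge I/2$. Then $|\lambda_\tau|^{1/4}$ is a gauge. On states, $\lambda_\tau(\sigma)=1-\eta\|\sigma-\tau\|_2^4\ge1/2$.

**Lemma 6.** Suppose $G$ is $R$-admissible and $G(\rho)=1$. There are full-rank states $\tau_\delta\to\rho$ with $E_G(\tau_\delta)\ge R-o(1)$ as $\delta\to0$.

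**Proof.** Consider the gauge

$$
G_\delta=G^{1-\delta-\delta^2}\,|\lambda_\rho|^{\delta/4}\,|\det|^{\delta^2/D}.
$$

Let $m_\delta$ be its maximum on $\mathcal D$, attained at $\tau_\delta$. Evaluating at $(1-\delta^2)\rho+\delta^2I/D$ and using monotonicity of $G$ gives $m_\delta\ge1-O(\delta^2\ln(1/\delta))$.

The determinant factor forces $\tau_\delta$ to have full rank. All three factors are at most one on $\mathcal D$, so $\lambda_\rho(\tau_\delta)\ge m_\delta^{4/\delta}\to1$, and therefore $\tau_\delta\to\rho$. By Proposition 3(c), $G_\delta/m_\delta$ is bounded by the trace norm. It is also bounded by $2^{-R+o(1)}\|Z^\Gamma\|_1$, and it equals one at $\tau_\delta$. ∎

### 3.3 From gauges to polynomials

Let $S$ be the Hilbert–Schmidt unit sphere of $\mathcal L$. For $X,Y\in S$, put

$$
t=t(X,Y)\equiv\sqrt{1-|\operatorname{Tr}XY^\dagger|^2},\qquad Z_{XY}\equiv\frac{XY^\dagger}{\operatorname{Tr}XY^\dagger}\quad(t<1).
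$$

When $t$ is small, $Y$ is proportional to $X+E$ with $E\perp X$ and $t^2=\|E\|_2^2/(1+\|E\|_2^2)$. Then $Z_{XY}=X(X+E)^\dagger$, so

$$
\|Z_{XY}-XX^\dagger\|_2=O(t). \tag{3.3}
$$

We use Hörmander's estimate in the following form [Hör90, Theorem 4.4.2]. Let $\varphi$ be psh on $\mathbb C^N$, and let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\varphi}<\infty$. Then $\bar\partial v=\alpha$ has a solution satisfying

$$
\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\varphi}. \tag{3.4}
$$

**Proposition 7.** Let $\rho$ have full rank, let $G$ be $R$-admissible with $G(\rho)=1$, and let $R'<R$. There are a constant $a>0$ and a homogeneous polynomial $F$ on $\mathcal L$, of some degree $m$ and real on Hermitian operators, with these properties:

- **(P1)** $F(Z)=1+O(\|Z-\rho\|_2^4)$ as $Z\to\rho$ with $\operatorname{Tr}Z=1$. Also, $0<F(\sigma)\le e^{-a\|\sigma-\rho\|_2^4}$ for all $\sigma\in\mathcal D$.
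- **(P2)** $|F(XY^\dagger)|^2\le e^{-at^2}F(XX^\dagger)F(YY^\dagger)$ for all $X,Y\in S$.
- **(P3)** $|F(Z)|\le(2^{-R'}\|Z^\Gamma\|_1)^m$ for all $Z\in\mathcal L$.

**Proof.** Put $N=D^2-1$. Identify the hyperplane $\operatorname{Tr}Z=1$ with $\mathbb C^N$ through $Z=\rho+\sum_jz_jB_j$, where the $B_j$ are orthonormal traceless Hermitian operators. Write $z=x+iy$. Then $\mathcal D$ is a compact convex subset of $\mathbb R^N$ with $0$ in its interior. Let $d(z)$ be the distance from $z$ to $\mathcal D$.

*Step 1: Regularizing the gauge.* Replace $G$ by

$$
\max\{G(Z),\,G(Z^\dagger),\,\min\{1,2^{-R}/D\}\|Z\|_1\}.
$$

The hypotheses still hold. Now $G$ is invariant under the adjoint, and $\ln G$ is locally bounded on $\mathbb C^N$.

For $\omega\in\mathcal D$, let $\Lambda_{\delta,\omega}(Z)=(1-\delta)Z+\delta(\operatorname{Tr}Z)\omega$. Fix a small $\delta>0$ and set

$$
G_1(Z)=\max_{\omega\in\mathcal D}G(\Lambda_{\delta,\omega}(Z)).
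$$

This gauge equals one at every state $\sigma$ with $(1-\delta)\sigma\le\rho$. These states form a real neighborhood of $\rho$. Choose a smooth probability density $\mu$ on $\mathbb R^N$ supported in $\mathcal D$, and set

$$
u(Z)=\int\ln G_1(\Lambda_{\delta',\omega}(Z))\,\mu(\omega)\,d\omega .
$$

For sufficiently small $\delta'\in(0,\delta]$, the function $u$ vanishes on a real neighborhood of $\rho$. It is nonpositive on $\mathcal D$.

On $\mathbb C^N$, the integral is a convolution in the real directions. Hence $u$ is smooth in $x$, with locally bounded $x$-derivatives of every order. It is also psh and even in $y$. Lemma 15 therefore gives, near $\mathcal D$,

$$
u(x+iy)\ge u(x)-\tfrac12\nabla^2u(x)[y,y]-O(|y|^{5/2}). \tag{3.5}
$$

Define

$$
\Psi(Z)=e^{(1-3\delta)u(Z)}\big(|\lambda_\rho(Z)|^{1/4}\,\|Z\|_1\,|\operatorname{Tr}Z|\big)^\delta,\qquad w=\ln\Psi|_{\mathbb C^N}.
$$

By Proposition 3, $\Psi$ is a gauge. Since $\|\Lambda_{\delta,\omega}(Z)^\Gamma\|_1\le(1+\delta D)\|Z^\Gamma\|_1$, it is $(R-O(\delta))$-admissible. We take $\delta$ so small that it is $R''$-admissible for some $R''>R'$. The factor $|\operatorname{Tr}Z|^\delta$ strengthens (2.2) to

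$$
\Psi(XY^\dagger)^2\le e^{-\delta t^2}\,\Psi(XX^\dagger)\Psi(YY^\dagger)\qquad(X,Y\in S). \tag{3.6}
$$

*Step 2: A holomorphic model near the states.* Let $r>0$ be small. Implicit constants in Steps 2 and 3 do not depend on $r$.

Choose a real $u_0\in C_c^\infty(\mathbb R^N)$ that agrees with $u$ near $\mathcal D$. Truncate its Fourier inversion integral to frequencies $|\xi|\le1/r$, and subtract the cubic Taylor polynomial of the result at $0$. This gives an entire function $u_r$ that is real on $\mathbb R^N$.

The Fourier transform of $u_0$ decreases rapidly, and $u_0$ vanishes near $0$. Hence $u_r-u=O(r^3)$ in $C^4$ on a fixed real neighborhood of $\mathcal D$. Since $|e^{i\xi\cdot z}|\le e$ for $|y|\le r$ and $|\xi|\le 1/r$, the derivatives of $u_r$ through order four are $O(1)$ on $\{d\le r\}$. On this set define

$$
h=(1-3\delta)u_r+\tfrac\delta4\ln\lambda_\rho ,
$$

using the principal logarithm. The difference $u_r-u$ vanishes to fourth order at $0$. For small $r$ we therefore have

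$$
\|h-w\|_{C^2(\mathcal D)}=O(r^3),\qquad h(z)=O(|z|^4),\qquad h(x)\le-\tfrac{\delta\eta}8|x|^4\quad(x\in\mathcal D). \tag{3.7}
$$

Taylor expansion of $u_r$ in $y$, combined with (3.5), gives

$$
\operatorname{Re}h\le w-\delta\ln\|Z\|_1+O(r^{5/2})\qquad\text{on }\{d\le r\}. \tag{3.8}
$$

Lemma 16 gives $\|Z\|_1\ge1+d^2/9$ there. Consequently there is $c_0>0$, independent of $r$, such that for small $r$,

$$
\operatorname{Re}h\le w-c\quad\text{on }\{r/8\le d\le r\},\qquad c\equiv c_0r^2. \tag{3.9}
$$

*Step 3: The model near $X=Y$.* For a function $g$ on $\mathbb C^N$, put

$$
\Delta_g(X,Y)=g(XX^\dagger)+g(YY^\dagger)-2\operatorname{Re}g(Z_{XY})-\ln(1-t^2).
$$

Write $Y\propto X+E$ as above. Since $h$ is holomorphic, Taylor expansion shows that $\Delta_h$ equals the complex Hessian of

$$
X\mapsto h\big(XX^\dagger/\|X\|_2^2\big)+\ln\|X\|_2^2
$$

in the direction $E$, up to an error $O(\|E\|_2^3)$. This expansion is valid when $t$ is at most a small constant times $r$.

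By (3.7), this Hessian is within $O(r^3)\|E\|_2^2$ of the complex Hessian of $\ln\Psi(XX^\dagger)$. The trace factor contributes $\delta\|E\|_2^2$ to the latter. The other factors contribute nonnegatively, by Proposition 3(c). Thus, with $t_0=\beta r$ and $\beta>0$ small,

$$
\tfrac\delta2t^2\le\Delta_h\le O(t^2)\qquad(t\le2t_0). \tag{3.10}
$$

Let $\mathcal K=\{Z_{XY}:t\le2t_0\}$. This compact set contains $\mathcal D$. It also contains a complex neighborhood of $\rho$, because $Z=(Z\rho^{-1/2})\rho^{1/2}$.

By (3.6), $\Delta_w\ge0$. Together with (3.7) and (3.10), this gives $w-\operatorname{Re}h\le O(r^3)+O(\beta^2r^2)$ on $\mathcal K$. We can therefore fix $\beta$, independently of $r$, so that for all small $r$,

$$
\mathcal K\subset\{d\le r/4\},\qquad w<\operatorname{Re}h+c/2\quad\text{on }\mathcal K. \tag{3.11}
$$

*Step 4: Extending the model to a polynomial.* Let $\chi$ be a smooth cutoff that equals one on $\{d\le r/2\}$ and is supported in $\{d<r\}$. Apply (3.4) with

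$$
\alpha=e^{nh}\,\bar\partial\chi,\qquad\varphi=2nw+(2N+6)\ln|z| .
$$

By (3.9), the right side of (3.4) is at most $Ce^{-2cn}$. Here and below, $C$ may depend on everything except $n$. The function $F=\chi e^{nh}-v$ is entire. Near $0$, the function $v$ is holomorphic and $|v|^2|z|^{-2N-6}$ is integrable, so $v=O(|z|^4)$.

For $0<\kappa<r/8$, put

$$
\Psi_\kappa(Z)=\max\{\Psi(Z'):\ \|Z'-Z\|_2\le\kappa\|Z\|_1\}.
$$

Apply the mean-value inequality on a ball of radius $\kappa$ about $z$. If $d(z)\le r/4$, apply it to $v$, which is holomorphic on that ball. Otherwise apply it to $F$, using (3.9) for the term $\chi e^{nh}$. In both cases,

$$
\big|F-\mathbf 1_{\{d\le r/4\}}e^{nh}\big|\le Ce^{-cn}\,\|Z\|_1^{N+5}\,\Psi_\kappa(Z)^n. \tag{3.12}
$$

Replacing $F$ by $(F(z)+\overline{F(\bar z)})/2$ preserves these estimates and makes $F$ real on $\mathbb R^N$.

By Liouville's theorem, $F$ is a polynomial of degree at most $m=n+N+5$. Extend it to $\mathcal L$ as a homogeneous polynomial of degree $m$. Then (3.8) and (3.12) give

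$$
|F(Z)|\le C\,\|Z\|_1^{N+5}\big(e^{O(r^{5/2})}\Psi_\kappa(Z)\big)^n. \tag{3.13}
$$

By upper semicontinuity of $\Psi_\kappa$, this holds also when $\operatorname{Tr}Z=0$.

*Step 5: Verifying the three properties.* We choose $r$ small, then $\kappa$ small, and finally $n$ large. The upper semicontinuous functions $\Psi_\kappa$ decrease to $\Psi$ as $\kappa\to0$. So, on a compact set, any strict upper bound on $\Psi$ by a continuous function also holds for $\Psi_\kappa$ once $\kappa$ is small.

Since $R''>R'$, this observation and (3.13) give (P3).

Applied to (3.11), the same observation and (3.12) give

$$
F=e^{nh+g_n}\quad\text{on }\mathcal K,\qquad|g_n|\le Ce^{-cn/2}.
$$

The function $g_n$ is holomorphic and vanishes to fourth order at $0$. The Schwarz lemma near $0$, together with the uniform bound elsewhere, gives $|g_n(x)|\le Ce^{-cn/2}|x|^4$ on $\mathcal D$. Now (3.7) yields (P1).

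For (P2), first let $t\le t_0$. The function $g_n(Z_{XY})$ is holomorphic in the projective coordinates of $X$ and $\bar Y$ on $\{t<2t_0\}$. By Cauchy's estimates, its second derivatives are exponentially small on $\{t\le t_0\}$. Hence, by (3.10),

$$
\ln\frac{F(XX^\dagger)F(YY^\dagger)}{|F(XY^\dagger)|^2}\ge n\Delta_h-Ce^{-cn/2}t^2\ge t^2 .
$$

Next let $t\ge t_0$. By (3.6), for small $\kappa$ we have $\Psi_\kappa(XY^\dagger)^2\le e^{-\delta t_0^2/2}\Psi(XX^\dagger)\Psi(YY^\dagger)$. Use (3.13) for the numerator and (3.7) for the denominator to get

$$
\frac{|F(XY^\dagger)|^2}{F(XX^\dagger)F(YY^\dagger)}\le C\exp\!\big(-n[\delta\beta^2r^2/2-O(r^{5/2})]\big).
$$

For small $r$, the right side tends to zero as $n\to\infty$. This proves (P2). ∎

### 3.4 From polynomials to distillation protocols

We use the following case of the theorem of Catlin and D'Angelo [CD99]. Let $H(X,\bar Y)$ be a Hermitian-symmetric polynomial, homogeneous of the same degree in $X$ and in $\bar Y$. Suppose that:

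- $H(X,\bar X)>0$ for $X\ne0$;
- $|H(X,\bar Y)|^2<H(X,\bar X)H(Y,\bar Y)$ for linearly independent $X,Y$;
- $\ln H(X,\bar X)$ has positive definite complex Hessian on projective space.

Then $H^k$ is a positive semidefinite kernel for all sufficiently large $k$.

**Proposition 8.** If a polynomial $F$ as in Proposition 7 satisfies (P1)–(P3), then $E_D(\rho)\ge R'$.

**Proof.** Put $\ell=mk$. There is a unique permutation-invariant Hermitian operator $W_k$ with

$$
\operatorname{Tr}W_kZ^{\otimes\ell}=F(Z)^k .
$$

In particular, $\operatorname{Tr}W_k\rho^{\otimes\ell}=1$. We check the constraints in (3.1).

Identify $\mathcal L$ with $\mathcal H\otimes\mathcal H$, and let $D_\ell=\binom{\ell+N}{N}$ be the dimension of $\operatorname{Sym}^\ell(\mathcal L)$. Let $W$ be any permutation-invariant Hermitian operator. Its spectral projectors, viewed as vectors, lie in this symmetric subspace. So the restriction of $W\otimes I$ to the subspace has the same spectrum as $W$. With normalized measure on $S$, the map $\xi\mapsto\sqrt{D_\ell}\,\langle Y^{\otimes\ell}|\xi\rangle$ is an isometry into $L^2(S)$. It turns this restriction into the integral operator with kernel

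$$
D_\ell\operatorname{Tr}W(XY^\dagger)^{\otimes\ell}. \tag{3.14}
$$

*Positivity.* By (P1) and (P2), $H(X,\bar Y)=F(XY^\dagger)$ satisfies the three hypotheses above. The Hessian condition is the second-order expansion of (P2) at $X=Y$. Hence $W_k\ge0$ for large $k$.

*Partial transpose.* Apply (3.14) to $W_k^\Gamma$ and use (P3). This gives

$$
\|W_k^\Gamma\|_\infty\le D_\ell\,2^{-R'\ell}.
$$

*Operator norm.* Compare the kernel $K=D_\ell F(XY^\dagger)^k$ of $W_k$ with

$$
K'=D_\ell\,(\operatorname{Tr}XY^\dagger)^\ell\,F(XX^\dagger)^k .
$$

The latter is a projection composed with multiplication by a function with values in $[0,1]$. Its norm is therefore at most one. We bound $\|K-K'\|$ by the Schur test.

For either variable fixed, the set $\{t\le s\}$ has measure $s^{2N}$. By (P1) and (P2), both kernels are bounded in modulus by $D_\ell e^{-a'\ell t^2}$ for some $a'>0$. The region $t>b/\sqrt\ell$ thus contributes at most

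$$
C\int_b^\infty e^{-a's^2}s^{2N-1}\,ds,
$$

uniformly in $k$.

Now fix $b$ and let $t\le b/\sqrt\ell$. Put $\sigma=XX^\dagger$ and $s=k^{1/4}\|\sigma-\rho\|_2$. The function $\ln F$ is holomorphic near $\mathcal D$ in $\mathbb C^N$, and its gradient vanishes to third order at $\rho$. By (3.3) and (P1),

$$
\frac{|K-K'|}{D_\ell}\le|F(Z_{XY})^k-F(\sigma)^k|\le e^{-as^4}\Big(e^{C_b(k^{-1/4}s^3+k^{-1})}-1\Big).
$$

The right side tends to zero uniformly in $s\ge0$, and $D_\ell(b/\sqrt\ell)^{2N}$ is bounded. Letting $k\to\infty$ and then $b\to\infty$ gives $\|K-K'\|\to0$.

Hence $\|W_k\|_\infty\to1$. The tests $W_k/\|W_k\|_\infty$ in (3.1) achieve every rate below $R'$ with fidelity tending to one. Other blocklengths are handled by discarding fewer than $m$ copies. ∎

### 3.5 The formula for distillable entanglement

**Theorem 9.** Every finite-dimensional bipartite state satisfies

$$
E_D(\rho)=E_G(\rho).
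$$

**Proof.** Let $W$ be feasible in (3.1) for $\rho^{\otimes n}$ and $M\ge2^{nR}$. By Proposition 3(a) and Hölder's inequality, $|\operatorname{Tr}WZ^{\otimes n}|^{1/n}$ is an $R$-admissible gauge. Therefore

$$
f(\rho^{\otimes n},M)\le G_R^*(\rho)^n .
$$

If $R>E_G(\rho)$, then $G_R^*(\rho)<1$ by Proposition 4, so $R$ is not achievable.

Propositions 7 and 8 give $E_D\ge E_G$ for states of full rank. Lemmas 5 and 6 extend this inequality to all states. ∎

## 4 Gauge entanglement and PPT-assisted quantum communication

### 4.1 Adaptive protocols and their capacity

We use the protocols of [KW18, Section 4.2]. Alice and Bob start with no shared resource and use $\mathcal N_{A\to B}$ a total of $n$ times. They may apply PPT channels before, between and after these uses, with arbitrarily large finite memories. The capacity $Q^{\mathrm{PPT},\leftrightarrow}(\mathcal N)$ is the supremum of the ebit rates achievable with fidelity tending to one.

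The reduction to states is due to Singh and Wilde for LOCC, and we check that their argument applies to PPT channels. We use their simulation theorem [SW26, Theorem 3.2 and Eq. (3.14)]:

> For each input state $\theta$ and each $m$, there is an LOCC channel that acts on $m$ channel inputs and on $(\rho^\theta)^{\otimes m}$, and has $m$ outputs at Bob. Let $\lambda_{XAY}$ be any state with $\lambda_A=\theta$. When this channel is applied to $\lambda^{\otimes m}$, each marginal on $X_iB_iY_i$ tends to $\mathcal N(\lambda)$ as $m\to\infty$, uniformly in $i$.

**Theorem 10.** Every finite-dimensional channel satisfies

$$
Q^{\mathrm{PPT},\leftrightarrow}(\mathcal N)=E_G(\mathcal N)=\max_\theta E_G(\rho^\theta).
$$

Moreover, $\theta\mapsto E_G(\rho^\theta)$ is concave.

**Proof.** Alice can distribute copies of $\rho^\theta$, so Theorem 9 gives "$\ge$". The maximum exists by Lemma 5.

For the converse, note that $E_D$ of a state on several pairs is at least the sum of $E_D$ over its marginals. Indeed, one can distill each marginal separately and apply the union bound to the pure targets. Also, $E_D$ is monotone under PPT channels and satisfies $E_D(\rho^{\otimes m})=mE_D(\rho)$. The simulation theorem and Lemma 5 therefore give

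$$
E_D(\mathcal N(\lambda))\le E_D(\lambda\otimes\rho^{\lambda_A}). \tag{4.1}
$$

Let $\theta_1,\dots,\theta_n$ be the input marginals of a protocol with final state $\omega$, and let $\bar\theta$ be their average. Apply (4.1) from the last channel use back to the first, placing the resource states already introduced in the memories. We obtain

$$
E_D(\omega)\le E_D(\rho^{\theta_1}\otimes\cdots\otimes\rho^{\theta_n})\le nE_D(\rho^{\bar\theta}). \tag{4.2}
$$

For the second inequality, Alice can act on her share of $\rho^{\bar\theta}$ to obtain a uniformly random label $j$ together with the state $\rho^{\theta_j}$. The law of large numbers then gives the conversion at the required rate.

If $\omega$ has fidelity at least $1-\varepsilon$ with a maximally entangled state of rank $M$, then (3.2) gives $E_D(\omega)\ge(1-2\varepsilon)\log_2M-1$. This proves the converse.

The second inequality of (4.2) with $n=2$, combined with superadditivity, gives midpoint concavity. Continuity then gives concavity. ∎

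### 4.2 Computability

**Theorem 11.** There is an algorithm that, given a finite-dimensional channel whose Choi matrix has entries in $\mathbb Q+i\mathbb Q$ and a rational $\varepsilon>0$, computes $Q^{\mathrm{PPT},\leftrightarrow}(\mathcal N)$ to within $\varepsilon$. The same holds for $E_D$ of a state with such entries.

**Proof.** Enumerate $n$, $M$ and rational $\theta$, and solve (3.1) to increasing accuracy. By (3.2), Lemma 5 and Theorem 10, this gives lower bounds converging to the capacity.

For upper bounds, fix a rational $R$. Each $G_{R,k}$ is upper semicomputable, uniformly in $R$ and $k$. This means that one can enumerate rational open boxes whose union is $\{(Z,q):G_{R,k}(Z)<q\}$. The claim follows by induction from (2.4). Upper semicontinuity allows both infima to be restricted to rational matrices. The integral of an upper semicontinuous function over a circle is the infimum of its upper Riemann sums, and each strict upper bound on a compact arc is certified by finitely many boxes.

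Now search over $R$ and $k$ for a finite box cover certifying that

$$
G_{R,k}(\rho^\theta)<1\quad\text{for all }\theta .
$$

Such a cover can be recognized because $\theta\mapsto\rho^\theta$ is computable on the compact set of input states. By Proposition 4 and Theorem 10, any such cover proves that the capacity is at most $R$.

Conversely, suppose $R$ exceeds the capacity. The open sets $\{\theta:G_{R,k}(\rho^\theta)<1\}$ increase with $k$ and cover all input states. By compactness, one of them contains all input states, so the search finds a certificate.

Run both searches until the bounds are within $\varepsilon$. For a state, omit the optimization over $\theta$. ∎

## 5 Assisted capacities of qubit channels

### 5.1 Amplitude damping and channels with two Kraus operators

Up to input and output unitaries, every qubit-to-qubit channel with at most two Kraus operators has the form [RSW02, WP07]

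$$
K_0=a_{00}|0\rangle\langle0|+a_{11}|1\rangle\langle1|,\qquad K_1=a_{01}|1\rangle\langle0|+a_{10}|0\rangle\langle1| . \tag{5.1}
$$

**Theorem 12.** The PPT-assisted quantum capacity of the channel (5.1) equals the Shannon capacity of the binary channel $P(y|x)=|a_{xy}|^2$. In particular, the amplitude damping channel with $0<\gamma<1$ satisfies

$$
Q^{\mathrm{PPT},\leftrightarrow}(\mathcal A_\gamma)=\log_2\!\big(1+(1-\gamma)\gamma^{\gamma/(1-\gamma)}\big).
$$

**Proof.** The channel is covariant under $\operatorname{diag}(1,-1)$. By the concavity in Theorem 10, diagonal inputs $\theta$ suffice. Put $p_{xy}=\theta_xP(y|x)$.

Every phase function on $\{0,1\}^2$ is a product of phase functions of $x$, of $y$ and of $x\oplus y$. So, up to local unitaries, the output state is

$$
\rho_p=\sum_{z=0}^1|\varphi_z\rangle\langle\varphi_z|,\qquad|\varphi_z\rangle=\sum_{x\oplus y=z}\sqrt{p_{xy}}\,|xy\rangle .
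$$

It remains to prove that $E_D(\rho_p)=I(X;Y)_p$. By continuity, we may assume that all $p_{xy}>0$. Let $q$ be the product of the marginals of $p$, and let $L=\operatorname{diag}(p_{xy}/q_{xy})$.

*Upper bound.* Let $G$ be $R$-admissible with $G(\rho_p)=1$, and consider

$$
Z(\zeta)=L^{-\zeta/2}\rho_pL^{-\zeta/2}.
$$

The state $Z(1)=\rho_q$ is separable. It is the equal mixture of the product vectors $\sum\sqrt{q_{xy}}|xy\rangle$ and $\sum(-1)^{x+y}\sqrt{q_{xy}}|xy\rangle$. By the observation about phases, $U\rho_qU^\dagger$ is separable for every diagonal unitary $U$.

On the line $\operatorname{Re}\zeta=1$, we have $Z(\zeta)=U\rho_qU$ for such a unitary. Hence (2.2) and (2.3) give

$$
G(Z(\zeta))^2\le G(U\rho_qU^\dagger)\,G(U^\dagger\rho_qU)\le2^{-2R}.
$$

On the line $\operatorname{Re}\zeta=-s<0$, we have $G(Z(\zeta))\le\|Z(\zeta)\|_1=\sum p_{xy}(p_{xy}/q_{xy})^s$. The function $\ln G(Z(\zeta))$ is subharmonic and bounded above between these lines. The three-lines theorem at $\zeta=0$ gives

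$$
sR\le\log_2\sum_{x,y}p_{xy}(p_{xy}/q_{xy})^s .
$$

Letting $s\to0$ yields $R\le I(X;Y)$.

*Lower bound.* After relabeling $y$ if necessary, $\mu\equiv p_{00}p_{11}-p_{01}p_{10}\ge0$. Then $q_{xy}=p_{xy}-(-1)^{x+y}\mu$. Define

$$
V=I-\mu|e\rangle\langle e|,\qquad|e\rangle=p_{00}^{-1/2}|00\rangle-p_{11}^{-1/2}|11\rangle .
$$

Since $\mu\langle e|e\rangle\le1$, we have $0\le V\le I$. The operator $V$ has nonnegative entries and fixes both vectors $\varphi_z$. Using $q_{00}q_{11}=q_{01}q_{10}$, we find

$$
(L^{1/2}VL^{1/2})^\Gamma=I-\mu|e'\rangle\langle e'|,\qquad|e'\rangle=q_{01}^{-1/2}|01\rangle-q_{10}^{-1/2}|10\rangle .
$$

This operator has norm one, because $\mu\le q_{01}$ and $\mu\le q_{10}$.

Fix $R<I(X;Y)$. Let $\Pi$ be the diagonal projector onto $\{L^{\otimes n}\ge2^{nR}\}$, and put $W=\Pi V^{\otimes n}\Pi$. Then $0\le W\le I$, and the law of large numbers gives $\operatorname{Tr}W\rho_p^{\otimes n}\to1$. The entries of $W^\Gamma$ are nonnegative and bounded by those of $2^{-nR}(I-\mu|e'\rangle\langle e'|)^{\otimes n}$. Therefore $\|W^\Gamma\|_\infty\le2^{-nR}$, and (3.1) shows that $R$ is achievable.

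For amplitude damping, $P(y|x)$ is the classical Z-channel, whose capacity is the displayed expression. ∎

At $\gamma=1/2$ the capacity is $\log_2(5/4)\approx0.322$, while the reverse coherent information is about $0.272$. The converse half of the amplitude damping formula is closely related to the relative entropy bound of [Pir26], and we claim no new upper bound on the LOCC-assisted capacity of that channel.

### 5.2 The depolarizing channel

Let $\mathcal N_p$ be the qubit channel that applies each of the three Pauli errors with probability $p/3$, where $0<p<1$. Put

$$
z_p=\frac p{1-p},\qquad\nu(z)=\frac{|z+3|+|z-1|}2 .
$$

**Theorem 13.** The capacity $Q^{\mathrm{PPT},\leftrightarrow}(\mathcal N_p)$ is the supremum of those $R$ for which some subharmonic function $u$ on $\mathbb C$ satisfies $u(z_p)=\ln(1+z_p)$ and

$$
u(z)\le\min\{u(|z|),\ \ln(1+|z|),\ \ln\nu(z)-R\ln2\}\qquad\text{for all }z. \tag{5.2}
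$$

**Proof.** By teleportation simulation [BDSW96], the capacity equals $E_D$ of the Choi state. Let $\Phi$ be the Bell projector and put $Z(z)=\Phi+z(I-\Phi)/3$. The Choi state is $Z(z_p)/(1+z_p)$, and

$$
\|Z(z)\|_1=1+|z|,\qquad\|Z(z)^\Gamma\|_1=\nu(z).
$$

Given a gauge as in Definition 2, take $u(z)=\ln G(Z(z))$. The inequality $u(z)\le u(|z|)$ is (2.2) with $P=Q=Z(|z|)$.

Conversely, given $u$, put $g(a,b)=|a|e^{u(b/a)}$. Since $g\le|a|+|b|$, the psh function $\ln g$ extends across $a=0$. For $a,b>0$, the value $g(a,b)$ is the maximum of $g$ on the polydisc with those radii. So $\ln g(a,b)$ is increasing and convex in $(\ln a,\ln b)$. It follows that

$$
G(Z)=g\big(\operatorname{Tr}\Phi Z,\ \operatorname{Tr}(I-\Phi)Z\big)
$$

satisfies (2.2), first for positive definite blocks and then by upper semicontinuity. This gauge is $R$-admissible, because isotropic twirling contracts both norms in (2.3). Theorem 9 completes the proof. ∎

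The coherent information of the Choi state is $1-h_2(p)-p\log_23$, where $h_2$ is the binary entropy. For $p\le1/2$, Rains' upper bound is $1-h_2(p)$ [Rai01]. LOCC does not attain that bound for $0<p<1/2$ [BP26b]. Theorem 13 determines the term of order $p$ under PPT assistance.

**Proposition 14.** As $p\to0$, we have $Q^{\mathrm{PPT},\leftrightarrow}(\mathcal N_p)=1-h_2(p)-o(p)$.

**Proof.** Only the lower bound is needed. Fix $\varepsilon>0$ and an odd integer $j\ge1/\varepsilon$. The function

$$
v(z)=\ln|z|+\varepsilon3^j\ln|1+(z/3)^j|
$$

is subharmonic and satisfies $v(z)\le v(|z|)$. It is at most $\varepsilon$ on $[0,1]$. For $s\in[0,3]$, we have $v(-s)\le\ln s-\varepsilon s^j\le0$.

Thus $v<2\varepsilon$ near the segment $[-3,1]$. The function $\ln(\nu/2)$ vanishes on this segment, is positive elsewhere, and grows like $\ln|z|$. Hence, for all small $\beta>0$,

$$
\beta v\le2\beta\varepsilon+\ln(\nu/2)\qquad\text{on }\mathbb C .
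$$

Take $\beta=p/(z_pv'(z_p))=p+O(p^2)$. The function $\beta sv'(s)-s/(1+s)$ vanishes at $s=z_p$. For small $p$, it is strictly decreasing on $(0,1]$ and negative on $[1,\infty)$. So $z_p$ maximizes $\beta v(s)-\ln(1+s)$ over $s>0$.

Consequently, $u=\beta(v-v(z_p))+\ln(1+z_p)$ satisfies (5.2) with

$$
R=1+\frac{\beta v(z_p)-\ln(1+z_p)-2\beta\varepsilon}{\ln2}=1-h_2(p)-\frac{2\varepsilon p}{\ln2}+O\big(p^2\ln(1/p)\big).
$$

Since $\varepsilon$ was arbitrary, the claim follows. ∎

## 6 Conclusion

In finite dimensions, the two single-copy inequalities (2.1) and (2.2) account for all asymptotic restrictions on PPT distillation. Any rate above the PPT-assisted capacity is excluded after finitely many rounds of (2.4), and any admissible gauge attaining one at a state can be turned into a protocol. This gives a formula for the capacity, an algorithm to approximate it, and its exact value for amplitude damping.

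The formula optimizes over functions, and we have not bounded the speed of convergence of (2.4). Whether the capacity can be computed efficiently remains open. Our achievability results use PPT operations, so they do not determine the LOCC-assisted or secret-key-agreement capacities.

## Appendix A: Supplementary lemmas for the polynomial construction

**Lemma 15.** Let $u$ be psh on $\mathbb C^N$ with $u(x+iy)=u(x-iy)$. Suppose that $u$ is smooth in $x$, and that $u$ and its $x$-derivatives through order four are locally bounded. Then, uniformly for $x$ in a bounded set and $|y|\le1$,

$$
u(x+iy)\ge u(x)-\tfrac12\nabla^2u(x)[y,y]-C|y|^{5/2}.
$$

**Proof.** For a real unit vector $e$, put $g(s,t)=u(x+(s+it)e)$. This function is subharmonic and even in $t$.

Suppose first that $g$ is smooth. Then $g_{tt}\ge-g_{ss}\ge-C$ on $[-2,2]^2$. Since $g$ is bounded there, $|g_t|\le C$ on $[-1,1]^2$. Thus $b(s)=g(s,t)-g(s,0)$ is $O(|t|)$ and has bounded fourth derivative. The second-difference estimate

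$$
|b''(0)|\le4\epsilon^{-2}\max_{s\in\{0,\pm\epsilon\}}|b(s)|+\epsilon^2\sup|b''''|/12,
$$

with $\epsilon=|t|^{1/4}$, gives $g_{ss}(0,t)=g_{ss}(0,0)+O(|t|^{1/2})$. Hence

$$
g_{tt}(0,t)\ge-g_{ss}(0,0)-C|t|^{1/2}.
$$

Integrating twice, with $g_t(0,0)=0$, proves the claim.

In general, convolve $g$ with a radial mollifier. This preserves the hypotheses with uniform constants, and the mollified functions converge pointwise to $g$. Their second $s$-derivatives at the origin also converge, by the same second-difference estimate. ∎

**Lemma 16.** Suppose $\operatorname{Tr}Z=1$, and let $d\le1$ be the Hilbert–Schmidt distance from $Z$ to $\mathcal D$. Then $\|Z\|_1\ge1+d^2/9$.

**Proof.** Write $\|Z\|_1=1+s$. We may assume $s\le1$. Let $Z=U|Z|$ with $U$ unitary. Then

$$
\|(I-U)|Z|^{1/2}\|_2^2=2\|Z\|_1-2\operatorname{Re}\operatorname{Tr}Z=2s .
$$

Comparing $Z$ with the state $|Z|/(1+s)$ gives $d\le\sqrt{2s(1+s)}+s\le3\sqrt s$. ∎
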